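\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\rt}{r_{\mathrm{tar}}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\title{\bfseries A Short Proof of the Minimax Evaluation Rate\\
for Safe AI Delegation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before an AI workflow may release answers without review, experts must check
enough of its outputs to justify that decision. Cho and Sun (2026) showed that
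the minimax number of such checks has order $\Delta_e^{-2}\log(1/(\delta\eta))$,
where $\Delta_e$ is the quality margin and $\delta,\eta$ are the permitted
probabilities of unsafe and of insufficient automation. We give a simpler proof
of this result under the same assumptions. For the lower bound, we assign
errors to tasks independently. Any adaptive procedure with $n$ evaluations then
yields a test on $n$ coin flips with the same two error levels, and the
Cauchy--Schwarz inequality finishes the argument. Neither sampling without
replacement nor Kullback--Leibler divergence is needed. For the matching upper
bound, one exponential moment, computed at the random stopping time, controls
both the approval and the selection of a rule. The constants improve in both
directions.
\end{abstract}

\section{Introduction}

An organization that hands recurring tasks to AI wants the released answers to
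be reliable, and it wants many answers to be released. Verifier scores are
cheap, but only an expert can say whether an answer is acceptable. The number
of expert evaluations needed before deployment is therefore a basic measure of
the cost of delegation.

\citet{cho2026} determined this number for black-box generate--verify
workflows. Suppose the deployed rule must respect an error tolerance $\alpha$
with probability $1-\delta$. Suppose it must also reach a target automation
rate with probability $1-\eta$ whenever a suitable candidate reaches that
target with error rate at most $\alpha-\Delta_e$. Their main result is that,
with the other parameters fixed, the smallest sufficient budget satisfies
\begin{equation}\label{eq:rate}
n^\star=\Theta\!\left(\frac{\log(1/\delta)+\log(1/\eta)}{\Delta_e^2}\right).
\end{equation}
Its central part is the lower bound, their Theorem~4. The upper bound is
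supplied by their Theorems~1 and~3.

The rate \eqref{eq:rate} is the one for telling two coins apart, but the
problem differs from coin testing in several ways. Quality is a deterministic
function of the task and the answer. A procedure may choose what to evaluate,
remember the labels, and deploy a rule tailored to them. In the upper bound,
every count is taken at a random stopping time. In this paper, we show that
these differences can be handled with little work, and we prove both halves of
\eqref{eq:rate} at full strength.

\subsection{Related Literature and Our Contributions}

We draw on work about certified deployment and about adaptive label queries.

\head{Calibration of AI Workflows.}
The model, the algorithm, and the theorems reproved here are due to
\citet{cho2026}, whose proof is the only earlier one we know. Their algorithm
combines calibration by multiple testing \citep{angelopoulos2025} with the
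procedure of \citet{holm1979}. We keep several of their ideas. In the lower
bound, these are the large population of tasks with a constant generator and
verifier, and the use of a second moment to rule out selective deployment. In
the upper bound, they are the summation over waiting times and the reduction to
one competitor per threshold. \citet{liu2026} prove related bounds for
certifying a coverage floor under covariate shift, with independent labeled
samples and a fixed family of rules.

\head{Adaptive Queries and Testing.}
Query lower bounds for estimating the average of a fixed function were proved
by \citet{canetti1995}. Answering label requests with independent coin flips is
an established device in active learning \citep{kaariainen2006,hanneke2012}.
\citet{ham2026} turn an adaptive human--AI test on independent labels into a
randomized fixed-sample test. Our last step is the textbook $\chi^2$ method for
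two hypotheses \citep[Chapter~2]{tsybakov2009}. In the upper bound, we measure
power by the expected p-value \citep{dempster1965,sackrowitz1999}, and we use a
stopped product in the spirit of \citet{wald1944}.

\smallskip
These tools are not new. Our contribution is to use them to remove most of the
estimates in the original argument.

\head{Lower Bound.}
\citet{cho2026} place a fixed number of errors at random among the tasks. The
labels are then dependent. Their proof tracks hypergeometric probabilities
along every history, computes a posterior bias and covariance, and applies the
Kullback--Leibler chain rule with a perturbation estimate, followed by data
processing and two further divergence bounds. We make the errors independent,
so the observed labels are exactly coin flips. What remains is one second
moment, the law of large numbers, a passage to the limit, and Cauchy--Schwarz.

\head{Upper Bound.}
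The original proof separately bounds the number of releases, the number of
errors, the stopping time, and the assignment counts. It then uses
supermartingales and Ville's inequality for the estimated automation rates. We
replace all of these bounds by one exponential moment, which a geometric series
evaluates.

\smallskip
Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:method}
recalls the algorithm. Section~\ref{sec:theory} states the two bounds, and
Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary
Material. The proof of the lower bound, Section~\ref{sec:proof-lower}, can be
read directly after Section~\ref{sec:setup}.

\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{cho2026}. An environment $P$ consists of a task
distribution $P_X$ on $\mathcal X$, a generator, a verifier, and a
deterministic quality function $Q(x,c)\in\{0,1\}$. On a task $X$, the generator
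gives answers $C_1,\ldots,C_T$, each of which may depend on the earlier rounds.
The verifier gives $C_t$ a score $S_t\in[0,1]$. An expert evaluation of $(x,c)$
reveals the error label $1-Q(x,c)$.

A deployment rule $\pi$ decides in each round whether to release the answer,
continue, or escalate to an expert. It may be randomized and may use the whole
history, but it receives no new labels. On a fresh task, it releases an answer
with probability $r_P(\pi)$ and an incorrect answer with probability
$b_P(\pi)$. We call $\pi$ \emph{safe} if $b_P(\pi)\le\alpha r_P(\pi)$, where
$\alpha\in(0,1)$. In particular, the rule that always escalates is safe.

Fix thresholds $s_1,\ldots,s_L\in[0,1]$. For $j\le L$ and $m\le T$, the
\emph{candidate} $(j,m)$ releases the first answer scoring at least $s_j$ if it
appears within $m$ rounds, and escalates otherwise. Its automation rate is
denoted by $r_m(s_j)$ and is nondecreasing in $m$. When this rate is positive,
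$e_m(s_j)$ denotes the error rate among its releases.

Fix $\rt,\Delta_r\in(0,1]$ and $\Delta_e\in(0,\alpha)$. An environment is
\emph{admissible} if $\sum_jr_T(s_j)>0$. It is \emph{favorable} if some
candidate $(j,m)$, called a \emph{witness}, satisfies
\begin{equation}\label{eq:witness}
\begin{gathered}
r_m(s_j)\ge\rt,\qquad e_m(s_j)\le\alpha-\Delta_e,\\
r_m(s_j)-r_k(s_h)\ge\Delta_r
\quad\text{for all $(h,k)$ with $h\ne j$ and $r_k(s_h)<\rt$.}
\end{gathered}
\end{equation}

A \emph{procedure with budget $n$} may run the workflow as often as it likes,
use private randomness, and request at most $n$ adaptively chosen evaluations.
In each admissible environment it stops almost surely and returns a deployment
rule $\widehat\pi$, which need not be a candidate. Procedures and rules are
assumed measurable. For $\delta,\eta\in(0,1)$, the two requirements are
\begin{align}
\Pp_P(\widehat\pi\text{ is safe})&\ge1-\delta
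&&\text{for every admissible }P,\label{eq:quality}\\
\Pp_P\bigl(r_P(\widehat\pi)\ge\rt\bigr)&\ge1-\eta
&&\text{for every favorable }P.\label{eq:target}
\end{align}
We write $n^\star$ for the least budget of a procedure that meets both.

\section{Calibration Method}\label{sec:method}

The upper bound concerns Algorithm~1 of \citet{cho2026}, which we leave
unchanged. It has three stages.

\head{Pilot Collection.}
Each execution draws a fresh task and an independent uniform index
$J\in\{1,\ldots,L\}$. Let $\tau$ be the first round with score at least $s_J$,
or $\infty$ if there is none by round $T$. If $\tau\le T$, the execution is a
\emph{pass}, and an expert supplies the error label $Y$ of $C_\tau$. Otherwise
we put $Y=0$. The records $Z_\ell=(J_\ell,\tau_\ell,Y_\ell)$ are independent
copies of $Z=(J,\tau,Y)$. The pilot ends at the index $N$ of the $n$th pass.
Among the first $N$ records, let $N_j$, $R_{j,m}$, and $B_{j,m}$ count those in
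the nested sets
\[
\mathcal N_j=\{J=j\},\qquad
\mathcal R_{j,m}=\mathcal N_j\cap\{\tau\le m\},\qquad
\mathcal B_{j,m}=\mathcal R_{j,m}\cap\{Y=1\}.
\]

\head{Approval.}
Let $\Psi_{k,q}$ be the distribution function of $\Bin(k,q)$. Candidate $(j,m)$
has the p-value $p_{j,m}=\Psi_{R_{j,m},\alpha}(B_{j,m})$, which is $1$ if
$R_{j,m}=0$. For $T>1$, its weight $\omega_{j,m}$ is $1/(3L)$ if $m=T$ and
$2/(3L(T-1))$ otherwise. For $T=1$, it is $1/L$. The weights sum to one, and
each is at least $1/(3LT)$. Candidates $i$ are sorted by increasing
$p_i/\omega_i$, with lexicographic ties. They are approved in turn until the
inequality $p_i\le\delta\omega_i/W_i$ first fails, where $W_i$ is the total
weight of $i$ and all later candidates. Since $\omega_i\le W_i\le1$ for every
$i$,
\begin{equation}\label{eq:holm}
p_i\le\delta\omega_i\quad\Longrightarrow\quad i\text{ is approved}
\quad\Longrightarrow\quad p_i\le\delta .
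\end{equation}

\head{Selection.}
The output $\widehat\pi_n$ is the approved candidate with the largest ratio
$R_{j,m}/N_j$. Ties go to larger $m$ and then to smaller $j$. If nothing is
approved, $\widehat\pi_n$ always escalates.

\begin{theorem}[Safety of the Selected Rule]\label{thm:quality}
For all $\alpha,\delta\in(0,1)$ and $n\ge1$, the rule $\widehat\pi_n$ satisfies
\eqref{eq:quality}.
\end{theorem}

This is Theorem~1 of \citet{cho2026}. Our proof is a condensed form of theirs
and is included to make the derivation of \eqref{eq:rate} complete. The
simplifications concern the two bounds below.

\section{Theoretical Results}\label{sec:theory}

We first give a budget that suffices for the algorithm and then a budget that
every procedure needs.

\subsection{A Sufficient Evaluation Budget}

The algorithm can miss the target in two ways. It may fail to approve a
witness, or it may prefer a candidate that is below the target. Each
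contributes one term to the next bound.

\begin{theorem}[Upper Bound on Expert Evaluations]\label{thm:upper}
In every favorable environment and for every $n\ge1$,
\begin{equation}\label{eq:failure}
\Pp_P\bigl(r_P(\widehat\pi_n)<\rt\bigr)\le
\frac{3LT}{\delta}\exp\!\left(-\frac{n\rt\Delta_e^2}{2L}\right)
+L\exp\!\left(-\frac{n\Delta_r^2}{8L}\right),
\end{equation}
and the second term can be dropped if $L=1$. Hence \eqref{eq:target} holds for
all $n\ge\bar n$, where
\[
\bar n=\left\lceil\max\left\{
\frac{2L}{\rt\Delta_e^2}\log\frac{6LT}{\delta\eta},\
\frac{8L}{\Delta_r^2}\log\frac{2L}{\eta}\right\}\right\rceil .
\]
For such $n$, the rule $\widehat\pi_n$ is safe and reaches the target with
probability at least $1-\delta-\eta$.
\end{theorem}

Theorem~\ref{thm:upper} contains Theorem~3 of \citet{cho2026}, with the stated
dependence on every parameter. The factors $2$ and $8$ replace the factor $128$
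in their uniform budget. Their Theorem~2, which they prove separately through
the strong law, becomes a short consequence. Let $r_P^\star$ be the largest
automation rate of a safe candidate.

\begin{corollary}[Consistency]\label{cor:recovery}
Fix $P$ and $\alpha,\delta\in(0,1)$, and suppose some candidate has automation
rate $r_P^\star>0$ and error rate below $\alpha$. With probability tending to
one as $n\to\infty$, the rule $\widehat\pi_n$ is a safe candidate with rate
$r_P^\star$. In particular, $\E_P[r_P(\widehat\pi_n)]\to r_P^\star$.
\end{corollary}

\subsection{A Necessary Evaluation Budget}

We now come to the main theorem, which applies to all procedures of
Section~\ref{sec:setup}. For $f:\{0,1\}^n\to\mathbb R$, write
\[
\langle f\rangle_p=\sum_{y\in\{0,1\}^n}f(y)\,p^{|y|}(1-p)^{n-|y|},
\qquad |y|=y_1+\cdots+y_n,
\]
for the mean of $f$ over $n$ independent flips of a coin with bias $p$.

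\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $\mathcal X$ be an infinite standard Borel space. Fix $\alpha\in(0,1)$,
$\rt,\Delta_r\in(0,1]$, any finite threshold set, and any $T\ge1$. Let
$\Delta_e\in(0,\alpha/2]$ and $\delta,\eta\in(0,1/4]$. If a procedure with
budget $n$ satisfies \eqref{eq:quality} and \eqref{eq:target}, then some
$\varphi:\{0,1\}^n\to[0,1]$ satisfies
\begin{equation}\label{eq:test}
\langle\varphi\rangle_\alpha\le\delta,\qquad
\langle\varphi\rangle_{\alpha-\Delta_e}\ge1-\eta .
\end{equation}
Consequently,
\begin{equation}\label{eq:lower}
n^\star\ge\frac{\alpha(1-\alpha)}{6}\cdot
\frac{\log(1/\delta)+\log(1/\eta)}{\Delta_e^2}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:lower} is Theorem~4 of \citet{cho2026}, whose proof gives
$16$ in place of $6$. Theorems~\ref{thm:quality} and~\ref{thm:upper} show that
$n^\star\le\bar n$. Since $\Delta_e<1$ and $\delta\eta\le1/16$, the budget
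$\bar n$ is at most a constant times $\Delta_e^{-2}\log(1/(\delta\eta))$ once
$L,T,\rt,\Delta_r$ are fixed. The three theorems therefore prove
\eqref{eq:rate}.

\head{Proof sketch.}
Take $M$ equally likely tasks and make each one erroneous independently with
probability $p$. Whichever tasks the procedure evaluates, it sees $n$
independent coin flips. For large $M$ it learns nothing about almost all tasks,
so a rule that reaches the target has error rate close to $p$. The procedure
must therefore rarely reach the target if $p>\alpha$, and must usually reach it
if $p<\alpha-\Delta_e$. The probability of reaching the target, viewed as a
function of the observed labels, gives the test $\varphi$.

\begin{remark}[The Reduction Is Sharp]
When $L=T=1$, the least $n$ for which \eqref{eq:test} is solvable equals
$n^\star$. Indeed, by the Neyman--Pearson lemma we may take $\varphi$ to be a
nonincreasing function of $|y|$, so that $\langle\varphi\rangle_p$ is
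nonincreasing in $p$. Label $n$ passes, deploy the only candidate with
probability $\varphi$, and escalate all tasks otherwise. The number of errors
is $\Bin(n,e_1(s_1))$, so \eqref{eq:quality} and \eqref{eq:target} hold.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have reproved the minimax evaluation rate of \citet{cho2026} by two short
arguments. Independent errors reduce delegation to a test between two coins,
and one exponential moment accounts for the randomly stopped pilot.

As in their work, the bounds match only in $\Delta_e$, $\delta$, and $\eta$. We
do not address the optimal dependence on $L$, $T$, $\rt$, or $\Delta_r$. All
candidates behave identically in the hard environments used here, so a lower
bound that grows with the number of candidates would need a richer
construction.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
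\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bfseries SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs}

The proofs follow the order of the statements. The lower bound in
Section~\ref{sec:proof-lower} uses no lemma. The other proofs use the two
lemmas proved in Section~\ref{sec:lemmas}. No result of \citet{cho2026} is
assumed.

\subsection{Proof of Theorem~\ref{thm:quality}}

\head{Step 1. Validate the p-values.}
Fix an unsafe candidate $(j,m)$, so that $r_m(s_j)>0$ and
$\mu=e_m(s_j)>\alpha$, and drop the subscripts $j,m$. Let
$w=\Pp(Z\in\mathcal R\mid\tau\le T)$. For $x,z\in(0,1]$, apply
Lemma~\ref{lem:product} to $g=x^{\one_{\mathcal B}}z^{\one_{\mathcal R}}$,
which equals $1$ when there is no pass. This gives
\[
\E[x^Bz^R]=\{1-w+wz(1-\mu+\mu x)\}^n .
\]
The coefficient of $z^k$ is a constant multiple of $(1-\mu+\mu x)^k$, so
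$B\sim\Bin(k,\mu)$ given $R=k$. A distribution function evaluated at its own
variable is at most $t$ with probability at most $t$. Since
$\Psi_{k,\alpha}\ge\Psi_{k,\mu}$, we get $\Pp(p_{j,m}\le t)\le t$ for all
$t\ge0$.

\head{Step 2. Apply Holm's argument.}
Let $W$ be the total weight of the unsafe candidates; we may assume $W>0$. If
$\widehat\pi_n$ is unsafe, then the first unsafe candidate $i$ in the sorted
list is approved. It has $W_i\ge W$, and hence $p_i\le\delta\omega_i/W$. By
Step~1, the probability that some unsafe $i$ satisfies this inequality is at
most $\sum_{i\text{ unsafe}}\delta\omega_i/W=\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $(j,m)$ be a witness.

\head{Step 1. Approve the witness.}
Apply Lemma~\ref{lem:ratio}(b) to $\mathcal B_{j,m}\subseteq\mathcal R_{j,m}$
with $\gamma=\alpha$, $\varepsilon=\Delta_e$, and $\beta=\rt/L$. By
\eqref{eq:holm} and Markov's inequality,
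\[
\Pp\bigl((j,m)\text{ is not approved}\bigr)
\le\frac{\E[p_{j,m}]}{\delta\omega_{j,m}}
\le\frac{3LT}{\delta}\exp\!\left(-\frac{n\rt\Delta_e^2}{2L}\right).
\]

\head{Step 2. Compare the witness with candidates below the target.}
A candidate $(j,k)$ below the target has $k<m$ and $R_{j,k}\le R_{j,m}$. By the
tie rule, it is never preferred to an approved witness. This settles the case
$L=1$.

For each $h\ne j$ that has a candidate below the target, let $k_h$ be the
largest $k$ with $r_k(s_h)<\rt$. Put $\rho=r_m(s_j)-\Delta_r/2$, so that
$r_{k_h}(s_h)\le\rho-\Delta_r/2$ by \eqref{eq:witness}. Consider the at most
$L$ events
\[
\{N_j-R_{j,m}\ge(1-\rho)N_j\},\qquad \{R_{h,k_h}\ge\rho N_h\}.
\]
Use Lemma~\ref{lem:ratio}(a) with $\varepsilon=\Delta_r/2$ and $\beta=1/L$. For
the first event, apply it to
$\mathcal N_j\setminus\mathcal R_{j,m}\subseteq\mathcal N_j$ with
$\gamma=1-\rho$. For the others, apply it to
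$\mathcal R_{h,k_h}\subseteq\mathcal N_h$ with $\gamma=\rho$. Each event has
probability at most $\exp(-n\Delta_r^2/(8L))$. If none occurs, then $N_j$ and
these $N_h$ are positive, and every $(h,k)$ below the target with $h\ne j$
satisfies
\[
R_{h,k}/N_h\le R_{h,k_h}/N_h<\rho<R_{j,m}/N_j .
\]
If the witness is also approved, the selected rule thus reaches the target.
This proves \eqref{eq:failure}. For $n\ge\bar n$, each term of
\eqref{eq:failure} is at most $\eta/2$. A union bound with
Theorem~\ref{thm:quality} gives the last claim. \qed

\subsection{Proof of Corollary~\ref{cor:recovery}}

There are finitely many candidates, so the given one is a witness for
$\rt=r_P^\star$ and all small enough $\Delta_e,\Delta_r>0$. By
\eqref{eq:failure}, $\Pp(r_P(\widehat\pi_n)<r_P^\star)\to0$. Now take an unsafe
candidate $i$, with error rate $\mu>\alpha$. Its p-value satisfies
$1-p_i\le\Psi_{R_i,1-\alpha}(R_i-B_i)$. Lemma~\ref{lem:ratio}(b), applied to
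$\mathcal R_i\setminus\mathcal B_i\subseteq\mathcal R_i$ with $\gamma=1-\alpha$
and $\varepsilon=\mu-\alpha$, gives $\E[1-p_i]\to0$. By \eqref{eq:holm}, $i$ is
approved with probability at most $\E[1-p_i]/(1-\delta)\to0$. Hence, with
probability tending to one, $\widehat\pi_n$ is a safe candidate whose rate is
at least, and therefore exactly, $r_P^\star$. The means converge because rates
lie in $[0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Fix a procedure with budget $n$ that satisfies \eqref{eq:quality} and
\eqref{eq:target}.

\head{Step 1. Turn the evaluations into coin flips.}
Let $M>n$, and let $P_X$ be uniform on $M$ distinct tasks, named $1,\ldots,M$.
The generator gives one fixed answer, and every score is $1$. For
$\theta\in\{0,1\}^M$, let $P_\theta$ be the environment with
$Q(x,c)=1-\theta_x$ on these tasks and $Q=1$ elsewhere. Every candidate has
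automation rate $1$ and error rate $\bar\theta=M^{-1}\sum_x\theta_x$. Thus
$P_\theta$ is admissible, and it is favorable if
$\bar\theta\le\alpha-\Delta_e$, the last condition in \eqref{eq:witness} being
vacuous.

Let $U$ collect the procedure's private randomness and the sequence of task
draws. Given $U$, the procedure is deterministic and reads at most $n$
coordinates of $\theta$. (There are finitely many $\theta$, so outside one null
set of values of $U$ it stops within budget for all of them.) We append unused
reads so that exactly $n$ distinct coordinates are read, and we let
$\mathbf Y\in\{0,1\}^n$ list their values in order of first reading.

Under $\Pp_p$, let the $\theta_x$ be independent Bernoulli$(p)$ variables,
independent of $U$. For fixed $U$ and $y$, the event $\{\mathbf Y=y\}$
prescribes the values $y_1,\ldots,y_n$ at $n$ distinct coordinates determined
by $(U,y)$, and it leaves the others free. Therefore:
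\begin{enumerate}
\item[(i)] $\mathbf Y$ consists of $n$ independent Bernoulli$(p)$ variables and
is independent of $U$;
\item[(ii)] given $(U,\mathbf Y)$, the unread coordinates are independent
Bernoulli$(p)$ variables.
\end{enumerate}

\head{Step 2. Extract the test.}
Let $a_x\in[0,1]$ be the probability that the returned rule releases an answer
on task $x$. Deployment uses no new labels, so $a_x$ is a function of
$(U,\mathbf Y)$. The rule has $r=M^{-1}\sum_xa_x$ and
$b=M^{-1}\sum_xa_x\theta_x$. Define
$\varphi_M(y)=\Pp\bigl(r(U,y)\ge\rt\bigr)$, which does not depend on $p$.
By~(i), $\langle\varphi_M\rangle_p=\Pp_p(r\ge\rt)$.

If $0<p<\alpha-\Delta_e$, then \eqref{eq:target} and the law of large numbers
give, as $M\to\infty$,
\begin{equation}\label{eq:good}
\langle\varphi_M\rangle_p\ge(1-\eta)\,\Pp_p(\bar\theta\le\alpha-\Delta_e)
\longrightarrow1-\eta .
\end{equation}

Now let $\alpha<p<1$, and condition on $(U,\mathbf Y)$ in the sum
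$M(b-pr)=\sum_xa_x(\theta_x-p)$. The read coordinates contribute a constant of
absolute value at most $n$. By~(ii), the other terms are independent, centered,
and bounded by $1$. Hence $\E_p(b-pr)^2\le(n^2+M)/M^2$. A safe rule with
$r\ge\rt$ has $pr-b\ge(p-\alpha)\rt$. So \eqref{eq:quality} and Markov's
inequality give
\begin{equation}\label{eq:bad}
\langle\varphi_M\rangle_p\le\delta+\frac{n^2+M}{M^2(p-\alpha)^2\rt^2}
\longrightarrow\delta .
\end{equation}

The functions $\varphi_M$ lie in the compact cube $[0,1]^{2^n}$. Let $\varphi$
be a subsequential limit. By \eqref{eq:good} and \eqref{eq:bad},
$\langle\varphi\rangle_p\ge1-\eta$ for $0<p<\alpha-\Delta_e$ and
$\langle\varphi\rangle_p\le\delta$ for $\alpha<p<1$. Since
$\langle\varphi\rangle_p$ is a polynomial in $p$, both bounds hold at the
endpoints. This is \eqref{eq:test}.

\head{Step 3. Apply Cauchy--Schwarz.}
For $p,q\in(0,1)$, let $\Lambda(y)=(p/q)^{|y|}\{(1-p)/(1-q)\}^{n-|y|}$. Every
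$f$ with values in $[0,1]$ satisfies
\[
\langle f\rangle_p^2=\langle f\Lambda\rangle_q^2
\le\langle f\rangle_q\langle\Lambda^2\rangle_q
=\langle f\rangle_q\left(1+\frac{(p-q)^2}{q(1-q)}\right)^{n}.
\]
Put $\kappa=\Delta_e^2/(\alpha(1-\alpha))$. Take first $f=\varphi$ and
$(p,q)=(\alpha-\Delta_e,\alpha)$. Then take $f=1-\varphi$ with $p$ and $q$
exchanged, in which case $q(1-q)\ge\alpha(1-\alpha)/2$. By \eqref{eq:test},
\[
(1-\eta)^2\le\delta e^{n\kappa},\qquad (1-\delta)^2\le\eta e^{2n\kappa}.
\]
Multiply these, and note that $(1-t)^2\ge1/2\ge\sqrt t$ for $0<t\le1/4$. We
obtain $e^{3n\kappa}\ge(\delta\eta)^{-1/2}$, which proves \eqref{eq:lower}.
\qed

\subsection{Supporting Lemmas}\label{sec:lemmas}

Both lemmas concern the pilot of Section~\ref{sec:method} in an admissible
environment. We use Hoeffding's lemma \citep[Lemma~2.2]{boucheron2013} in the
following form. If $\xi$ is a Bernoulli variable, then
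\begin{equation}\label{eq:hoeffding}
\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2/8}
\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}

\begin{lemma}[Stopped products]\label{lem:product}
Let $g$ be a positive function of a record with $\E g(Z)\le1$. Put
$u=\E[g(Z);\tau\le T]$ and $v=\E[g(Z);\tau=\infty]$. Then
\[
\E\prod_{\ell=1}^Ng(Z_\ell)=\left(\frac u{1-v}\right)^n\le\{\E g(Z)\}^n .
\]
\end{lemma}

\begin{proof}
We have $u>0$ and $u+v\le1$, so $v<1$. Sum over the numbers
$h_1,\ldots,h_n\ge0$ of unsuccessful executions immediately before each pass.
The expectation equals $\sum_{h_1,\ldots,h_n}\prod_iv^{h_i}u=(u/(1-v))^n$. The
inequality follows from $(u+v)(1-v)-u=v(1-u-v)\ge0$.
\end{proof}

\begin{lemma}[Stopped proportions]\label{lem:ratio}
Let $\mathcal F\subseteq\mathcal G$ be sets of records, and let $F$ and $G$
count the first $N$ records lying in each. Suppose that
$\Pp(Z\in\mathcal G)\ge\beta>0$ and
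$\Pp(Z\in\mathcal F\mid Z\in\mathcal G)\le\gamma-\varepsilon$, where
$\gamma\in\mathbb R$ and $\varepsilon\in(0,1]$. Then
\begin{enumerate}
\item[\textup{(a)}] $\Pp(F\ge\gamma G)\le e^{-n\beta\varepsilon^2/2}$;
\item[\textup{(b)}] $\E[\Psi_{G,\gamma}(F)]\le e^{-n\beta\varepsilon^2/2}$ if
$\gamma\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=\exp\{2\varepsilon(F-\gamma G)+\varepsilon^2G/2\}$. Clearly
$\one\{F\ge\gamma G\}\le V$. Also $\Psi_{G,\gamma}(F)\le V$ when
$\gamma\in(0,1)$, because \eqref{eq:hoeffding} gives, for
$K\sim\Bin(k,\gamma)$,
\[
\Psi_{k,\gamma}(d)\le\E e^{2\varepsilon(d-K)}
\le\exp\{2\varepsilon(d-\gamma k)+\varepsilon^2k/2\}.
\]
It remains to bound $\E V$. We have $V=\prod_{\ell\le N}g(Z_\ell)$, where
$g=\exp\{2\varepsilon(\one_{\mathcal F}-\gamma)+\varepsilon^2/2\}$ on
$\mathcal G$ and $g=1$ elsewhere. By \eqref{eq:hoeffding},
\[
\E[g(Z)\mid Z\in\mathcal G]
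\le\exp(-2\varepsilon^2+\varepsilon^2/2+\varepsilon^2/2)
=e^{-\varepsilon^2}\le1-\varepsilon^2/2 .
\]
Hence $\E g(Z)\le1-\beta\varepsilon^2/2$, and Lemma~\ref{lem:product} yields
$\E V\le e^{-n\beta\varepsilon^2/2}$.
\end{proof}

\end{document}
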